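\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Learning the Vicinity: Classification under Covariate Shift with Arbitrarily Distant Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Vicinity-informed analysis shows that a classifier trained on source data can be consistent on a target distribution that leaves the source support. It requires the learner to be given a metric in which the target stays close to that support. This paper determines when the metric need not be given, so that the supports may be arbitrarily far apart. Suppose the vicinity condition holds in some unknown norm. For compactly supported sources, we prove that source data alone guarantee consistency if and only if the H\"older exponent is one and the source support is a convex body. We then introduce a dissimilarity measure that charges distance only quadratically. For a known source density, it yields the minimax excess error at distance $R$, which is $(R^2/n)^{\alpha(1+\beta)/(2\alpha+k)}$ up to a logarithm. Here $\alpha$ and $\beta$ are the smoothness and noise exponents, and $k$ is the number of unknown relevant directions. Our classifiers use no target data and never estimate the metric.
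\end{abstract}

\section{Introduction}

Classifiers are often trained on one distribution, the source $P$, and used on another, the target $Q$. Under covariate shift, the two share the regression function $\eta(x)=\Pr(Y=1\mid X=x)$ but have different feature marginals $P_X$ and $Q_X$. The most basic guarantee in this setting is source sample-size consistency: the excess error on the target should vanish as the source sample grows.

The nonparametric analyses of \citet{km} and \citet{pmw} give this guarantee when the source support contains the target support. \citet{fasf} removed that requirement. They observed that smoothness fixes the Bayes label on a ball $\V(x)$ around each point $x$, called its vicinity, and they bounded the error of the nearest neighbor classifier through
\begin{equation}\label{eq:fasf}
\Delta_{\V}(P,Q;r)=\int \inf_{x'\in\V(x)}\frac{1}{P_X(B(x',r))}\,Q_X(dx).
\end{equation}
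It is then enough that the vicinities of target points reach the source support.

This guarantee is local, and \citet{fasf} leave distant supports as an open problem. What counts as distant, however, depends on the metric, which their classifier takes as input. Suppose $\eta$ varies slowly in some directions, such as those encoding the style of an image. In a suitable norm, the vicinity is then a long tube, and it can reach a remote source. The difficulty is that this norm is unknown. Many norms fit the source data perfectly, they propose different neighbors for the same target point, and no target label is available to choose among them. We therefore ask: \emph{can source data alone deliver what the vicinity analysis promises for the best norm, and at what cost?}

\paragraph{Our dissimilarity measure and contributions.}
We answer both questions. Our bounds replace the integrand of \eqref{eq:fasf} by a quantity of the form
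\begin{equation}\label{eq:informal}
\inf_{W}\ \frac{(1+\text{distance from $x$ to the center of $W$, in units of $W$})^2}{\text{source mass of }W},
\end{equation}
where, for Lipschitz $\eta$, the set $W$ ranges over ellipsoids inside the vicinity of $x$ in \emph{any} norm.
\begin{itemize}
\item We characterize when the norm need not be known (Theorem~\ref{thm:iff}).
\begin{theorem}[Informal]
Let $\eta$ be Lipschitz. One algorithm can be source sample-size consistent for every target whose vicinities, in some norm, meet the source support if and only if that support is a convex body.
\end{theorem}
For H\"older exponents below one, no compact support with two or more points admits such an algorithm.
\item We bound the excess error by \eqref{eq:informal}, for all norms and H\"older exponents at once and on an unbounded feature space (Theorem~\ref{thm:oracle}).
\item We prove that not knowing the metric divides the sample size by $R^2$ at distance $R$. The upper and lower bounds match up to a logarithm (Theorem~\ref{thm:minimax}). For a Gaussian source, the ambient dimension enters only polynomially (Theorem~\ref{thm:gauss}).
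\end{itemize}
The main tool is a way to merge two candidate neighbors into one prediction that is accurate whenever \emph{either} is a true neighbor. Appendix~\ref{app} contains the proofs omitted from the main text.

\section{Preliminaries}

\paragraph{Notations}
Throughout, $d\ge2$ and $n\ge2$. We write $|\cdot|$ for the Euclidean norm on $\R^d$, $B(x,r)$ for its closed balls, and $B=B(0,1)$. The operator norm of a matrix $A$ is $\|A\|$. We set $\ip{f}{f'}=\int ff'\,dy$ and $a\wedge b=\min\{a,b\}$. For a seminorm $\rho$, let $\diam_\rho W=\sup_{y,y'\in W}\rho(y-y')$. A convex body is a compact convex set with nonempty interior. The positive constants $C$ and $c$ may change from line to line.

\subsection{Classification under Covariate Shift}
The distributions $P$ and $Q$ on $\R^d\times\{0,1\}$ have a common regression function $\eta:\R^d\to[0,1]$. We denote the support of $P_X$ by $S$. The learner observes $(X_i,Y_i)_{i=1}^n\sim P^n$ and no target labels.

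\subsection{Excess Error}
Let $h^*=\mathbf 1\{\eta\ge1/2\}$ be the Bayes classifier and $g=|\eta-1/2|$ the margin. The excess error of a classifier $h$ is
\[
\mathcal E_Q(h)=Q(h(X)\ne Y)-Q(h^*(X)\ne Y)=2\int g\,\mathbf 1\{h\ne h^*\}\,dQ_X.
\]
An algorithm with output $\hat h$ is \emph{consistent} for $(P,Q)$ if $\E[\mathcal E_Q(\hat h)]\to0$ as $n\to\infty$. All our classifiers have the form $\hat h=\mathbf 1\{\hat\eta\ge1/2\}$.

\subsection{Smoothness, Noise, and Vicinity}
We use the conditions of \citet{fasf}, with the metric made explicit and the H\"older constant absorbed into it.
\begin{definition}[Smoothness]
For a seminorm $\rho$ and $\alpha\in(0,1]$, the function $\eta$ is $(\rho,\alpha)$-H\"older if $|\eta(x)-\eta(x')|\le\rho(x-x')^\alpha$ for all $x,x'\in\R^d$.
\end{definition}
\begin{definition}[Tsybakov's noise condition]
$Q$ satisfies the $(\beta,C_\beta)$-noise condition, where $\beta,C_\beta>0$, if $Q_X(0<g\le t)\le C_\beta t^\beta$ for all $t>0$.
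\end{definition}
\begin{definition}[Vicinity condition]\label{def:cover}
The vicinity of $x$ is
\begin{equation}\label{eq:vic}
\V_\rho(x)=\{x':2\rho(x-x')^\alpha<g(x)\}\cup\{x\}.
\end{equation}
The pair $(P,Q)$ is $(\rho,\alpha)$-covered if $\eta$ is $(\rho,\alpha)$-H\"older and $\V_\rho(x)\cap S\ne\emptyset$ for $Q_X$-almost every $x$.
\end{definition}
If \eqref{eq:fasf}, computed in a norm $\rho$, is finite for every $r>0$, then the closure of $\V_\rho(x)$ meets $S$ almost surely. Apart from vicinities that merely touch $S$, Definition~\ref{def:cover} is therefore weaker than the assumption of \citet{fasf}.

\section{Main Result}\label{sec:main}

We first decide when consistency is possible without knowing $\rho$. We then define our dissimilarity measure and derive convergence rates.

\paragraph{Characterization of consistency}
\begin{theorem}\label{thm:iff}
Fix $\alpha\in(0,1]$ and a source marginal $P_X$ whose support $S$ is compact and has at least two points. The following are equivalent.
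\begin{enumerate}
\item[(a)] Some algorithm, which may know $\alpha$, $P_X$ and $Q_X$, is consistent for every $\eta$ and $Q_X$ such that $(P,Q)$ is $(\rho,\alpha)$-covered for some norm $\rho$.
\item[(b)] $\alpha=1$ and $S$ is a convex body.
\end{enumerate}
Moreover, a single algorithm, whose only input is the labeled source sample, achieves this for all $P_X$ as in (b) and all seminorms $\rho$.
\end{theorem}
Three consequences deserve mention.
\begin{enumerate}
\item With a convex source, the learner reaches the union of the vicinities over all norms. This union can be unbounded. No density assumption is needed.
\item Any failure of convexity, even a small hole, produces two instances with the same source distribution, the same target marginal and opposite target labels. Unlabeled target data cannot tell them apart.
\item The factor $2$ in \eqref{eq:vic} is the exact threshold. With any smaller factor, (a) fails for every such $P_X$; see the end of Appendix~\ref{app:nec}.
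\end{enumerate}

\paragraph{Windows and lever arms}
For rates, we assume that $P_X$ has a density $p\ge q$, where $q$ is log-concave with $\int q>0$, and that the learner knows $p$ and $q$. One may take $q=p$ if $p$ is log-concave. If $p$ is bounded below on a convex body, one may take a multiple of the indicator of that body.

A \emph{window} is an ellipsoid $W=z+AB$ with $A$ symmetric positive definite. Its mass, its lever arm at $x$, and its cost are
\[
m(W)=\vol(W)\inf_Wq,\qquad \ell_x(W)=1+|A^{-1}(x-z)|,\qquad \Lambda_x(W)=\frac{\ell_x(W)^2}{m(W)}.
\]
Note that $m(W)\le1\le\Lambda_x(W)$. When $\eta$ is $(\rho,\alpha)$-H\"older, we assign to $W$ the bias
\begin{equation}\label{eq:bias}
b_x(W)=\begin{cases}
2\max_{y\in W}\rho(x-y)&\text{if }\alpha=1,\\[2pt]
\dfrac{C_0}{\alpha}\left(\ell_x(W)^{1-\alpha}\rho(x-z)^\alpha+(\diam_\rho W)^\alpha\right)&\text{if }\alpha<1,
\end{cases}
\end{equation}
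where $C_0$ depends only on $d$. For $\alpha=1$, we have $b_x(W)<g(x)$ exactly when $W\subset\V_\rho(x)$.
\begin{definition}[Dissimilarity]
For $\nu\in(0,1)$, let $\Delta_\nu(x)$ be the infimum of $\Lambda_x(W)$ over all windows $W$ and all $(\rho,\alpha)$ such that $\eta$ is $(\rho,\alpha)$-H\"older and $b_x(W)\le\nu g(x)$.
\end{definition}

\begin{theorem}\label{thm:oracle}
For every $\delta\in(0,1)$, there is an estimator $\hat\eta$, depending only on the source sample, $p$, $q$ and $\delta$, with the following property. For every $\eta$ and $x\in\R^d$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
|\hat\eta(x)-\eta(x)|\le b_x(W)+C\sqrt{\frac{\Lambda_x(W)\log(n/\delta)}{n}}
\end{equation}
for all windows $W$ and all $(\rho,\alpha)$ for which $\eta$ is H\"older. Here $C$ depends only on $d$ and $q$. Consequently, for every $Q_X$ and $\nu\in(0,1)$,
\begin{equation}\label{eq:risk}
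\E[\mathcal E_Q(\hat h)]\le\delta+2\int g(x)\,\mathbf 1\left\{(1-\nu)^2g(x)^2\le\frac{C^2\Delta_\nu(x)\log(n/\delta)}{n}\right\}Q_X(dx).
\end{equation}
\end{theorem}

\paragraph{The price of distance}
Let $S=B(0,2)$, and let $p$ be bounded above and away from zero on $S$. Define $\mathcal C(k,R)$ as the set of pairs $(\eta,Q_X)$ that satisfy the $(\beta,C_\beta)$-noise condition and admit a seminorm $\rho$ such that:
\begin{itemize}
\item $\rho\le|\cdot|$, the null space of $\rho$ has dimension at least $d-k$, and $\eta$ is $(\rho,\alpha)$-H\"older;
\item $Q_X$-almost every $x$ satisfies $|x|\le R$ and $\min_{z\in B}2R^{1-\alpha}\rho(x-z)^\alpha\le\kappa g(x)$.
\end{itemize}
If $\alpha=1$, then $\kappa$ is any constant in $[0,1)$, and the second item is the vicinity condition with some slack. If $\alpha<1$, we require $0\le\kappa\le\kappa_0$ for a positive constant $\kappa_0=\kappa_0(d,\alpha)<1$. The vicinity is thus shrunk when $\alpha<1$, in line with Theorem~\ref{thm:iff}.

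\begin{theorem}\label{thm:minimax}
Let $1\le k\le d-1$ and $\gamma=\alpha(1+\beta)/(2\alpha+k)$. There are constants $c,C>0$, independent of $n$ and $R$, such that for all $R\ge1$,
\[
c\left(\frac{R^2}{n}\wedge1\right)^{\gamma}\le\inf_{\hat h}\sup_{\mathcal C(k,R)}\E[\mathcal E_Q(\hat h)]\le C\left(\frac{R^2\log n}{n}\wedge1\right)^{\gamma}.
\]
The lower bound holds even if the learner knows $Q_X$. The upper bound, which also holds for $k=d$, is attained by the estimator of Theorem~\ref{thm:oracle} with $\delta=n^{-(1+\beta)}$. That estimator does not use $\alpha$, $k$ or $R$.
\end{theorem}
Hence $n$ source points suffice to classify at every distance $R=o(\sqrt{n/\log n})$, and no method succeeds uniformly at distances of order $\sqrt n$. A learner who knows $\rho$ attains $(\log n/n)^\gamma$ for every $R$, by averaging the labels in a $\rho$-ball around the minimizer $z$. The factor $R^2$ is therefore the price of the unknown metric. It is also the factor by which extrapolation inflates the variance in linear regression, although our model is nonparametric.

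The constants above may be exponential in $d$. For a Gaussian source, this dependence can be removed.
\begin{theorem}\label{thm:gauss}
Let $P_X=N(0,I_d)$. Suppose $\eta$ is $(|\Pi\cdot|,1)$-H\"older for an unknown orthogonal projection $\Pi$ of rank $k$. Suppose also that $Q$ satisfies the $(\beta,C_\beta)$-noise condition, and that $|x|\le R$ and $|\Pi x|\le r_0$ for $Q_X$-almost every $x$. A classifier that uses only the source sample and $\beta$ achieves
\[
\E[\mathcal E_Q(\hat h)]\le C\left(\frac{d^2(R^2+d)\log(nd)}{n}\right)^{\frac{1+\beta}{2+k}},
\]
where $C$ depends only on $k$, $r_0$, $\beta$ and $C_\beta$.
\end{theorem}

\paragraph{Comparisons with \citet{pmw} and \citet{fasf}.}
If $W$ is a ball centered at $x$, then $\Lambda_x(W)=1/m(W)$. This is comparable to the inverse ball probability of \citet{pmw} when $q=p$ is nearly constant on $W$. The measure \eqref{eq:fasf} moves the ball within a prescribed vicinity. Ours also optimizes the shape of the ball and the norm, and pays the squared lever arm for this freedom. In the setting of Theorem~\ref{thm:minimax}, the Euclidean versions of both earlier measures can be infinite. In the setting of Theorem~\ref{thm:gauss}, a unit ball at distance $R\ge1$ from the origin has source mass at most $e^{-(R-1)^2/2}$. Averaging labels there needs a sample size exponential in $R^2$, whereas ours is linear in $R^2$ up to a logarithm.

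\paragraph{Example}
Let $P_X$ be uniform on $B(0,2)\subset\R^2$, and let $\eta(x)=\frac12+\frac14\sin(e\cdot x)$ for an unknown unit vector $e$. Let $Q_X$ be uniform on $\{se+Re^\perp:|s|\le1\}$ with $R>3$. Euclidean vicinities have radius at most $1/2$, so \eqref{eq:fasf} is infinite for small $r$. With $\rho(v)=|e\cdot v|$, every target point is at $\rho$-distance zero from $B$. Theorem~\ref{thm:minimax} applies with $\alpha=\beta=k=1$ and gives excess error $O((R^2\log n/n)^{2/3})$.

\section{Analyses}\label{sec:analyses}

Fix the point $x$ to be classified. Suppose two norms propose two source points $z$ and $z'$ as neighbors of $x$, and we cannot tell which norm is valid. For smooth $\eta$, put $z_s=(1-s)z+sz'$ and consider
\begin{equation}\label{eq:kergin}
\eta(z)+\int_0^1\nabla\eta(z_s)\cdot(x-z)\,ds\;=\;\eta(z')+\int_0^1\nabla\eta(z_s)\cdot(x-z')\,ds.
\end{equation}
The two sides agree by the fundamental theorem of calculus. Their common value is the two-node interpolant of \citet{kergin}, in the form given by \citet{micchelli}, evaluated at $x$.

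If $\eta$ is $(\rho,1)$-H\"older, then $|\nabla\eta\cdot v|\le\rho(v)$. The left side of \eqref{eq:kergin} is then within $2\rho(x-z)$ of $\eta(x)$, and the right side is within $2\rho(x-z')$. So this one number gives the Bayes label as soon as \emph{either} candidate lies in the vicinity, in \emph{any} norm. Computing it requires $\eta$ only near the segment $[z,z']$, which is why convexity matters. The rest of this section turns the observation into an estimator.

\subsection{Bounding the Bias by Kergin Interpolation}
We replace the two points by windows $W=z+AB$ and $W'=z'+A'B$. Let $\xi$ and $\xi'$ be independent with density $\varphi(\xi)\propto(1-|\xi|^2)_+^2$, and set $Z=z+A\xi$ and $Z'=z'+A'\xi'$. Let $w_{a,a'}$ be the density of $x+a(Z-x)+a'(Z'-x)$. At $(a,a')=(1-s,s)$, define
\[
w_s=w_{a,a'},\qquad u_s=-\partial_aw_{a,a'},\qquad u'_s=-\partial_{a'}w_{a,a'},
\]
the last two for $0<s<1$. Thus $w_s$ is the density of $Z_s=(1-s)Z+sZ'$. The average of \eqref{eq:kergin} over the nodes $Z$ and $Z'$ is
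\begin{equation}\label{eq:T}
T(W,W')=\ip{\eta}{w_0}+\int_0^1\ip{\eta}{u_s}\,ds.
\end{equation}
This formula involves no derivative of $\eta$.

\begin{lemma}\label{lem:bias}
Let $\eta$ be $(\rho,\alpha)$-H\"older. Then $T(W,W')=T(W',W)$, and the following hold with $C$ depending only on $d$.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then $|T(W,W')-\eta(x)|\le2\max_{y\in W}\rho(x-y)$.
\item[(ii)] For every $x'\in W$,
\[
|T(W,W')-\eta(x)|\le\frac C\alpha\left(\ell_x(W)^{1-\alpha}\rho(x-x')^\alpha+(\diam_\rho W)^\alpha\right).
\]
\item[(iii)] For every $\theta\in(0,1)$, we have $T(W,W')=\ip{\eta}{\psi_\theta}$, where
\[
\psi_\theta=w_0+w_1-w_\theta+\int_0^\theta u_s\,ds+\int_\theta^1u'_s\,ds.
\]
The function $\psi_\theta$ vanishes outside the convex hull of $W\cup W'$, and $\int|\psi_{1/2}|\le C(\ell_x(W)+\ell_x(W'))$.
\end{enumerate}
\end{lemma}
The bounds in (i) and (ii) do not involve $W'$, which may be arbitrarily misleading.

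\subsection{Bounding the Variance via the Dissimilarity Measure}
Write $\|f\|_p^2=\int f^2/p$. If $\|\psi_\theta\|_p<\infty$, then $Y\psi_\theta(X)/p(X)$ has mean $T(W,W')$ and variance at most $\|\psi_\theta\|_p^2$ under $P$. A fixed $\theta$ could pair the long lever arm of one window with the small mass of the other. Choosing $\theta$ according to the masses avoids this.
\begin{lemma}\label{lem:var}
For any windows $W,W'$ of positive mass, there is a $\theta$, depending only on their masses, such that $\|\psi_\theta\|_p\le C_1\big(\sqrt{\Lambda_x(W)}+\sqrt{\Lambda_x(W')}\big)$. Here $C_1$ depends only on $d$.
\end{lemma}

\subsection{Sketch Proofs of Theorems~\ref{thm:iff} and~\ref{thm:oracle}}
We combine the pairwise estimates by a penalized version of the max--min rule of \citet{jn}.
\begin{lemma}\label{lem:maxmin}
Let $T$ be symmetric on a family $\W$ of windows. Suppose $|\hat T(W,W')-T(W,W')|\le\sigma(W)+\sigma(W')$ for all $W,W'\in\W$, and set
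\begin{equation}\label{eq:est}
\hat\eta(x)=\sup_{W\in\W}\inf_{W'\in\W}\left\{\hat T(W,W')-\sigma(W)+\sigma(W')\right\}.
\end{equation}
Then $|\hat\eta(x)-\eta(x)|\le\sup_{W'\in\W}|T(W^*,W')-\eta(x)|+2\sigma(W^*)$ for every $W^*\in\W$.
\end{lemma}
\begin{proof}
Taking $W=W^*$ gives $\hat\eta(x)\ge\inf_{W'}T(W^*,W')-2\sigma(W^*)$. Taking $W'=W^*$ gives $\hat\eta(x)\le\sup_WT(W,W^*)+2\sigma(W^*)$. Symmetry of $T$ finishes the proof.
\end{proof}
Theorem~\ref{thm:oracle} follows by applying the three lemmas to a grid of polynomially many windows, with $\sigma(W)$ of order $\sqrt{\Lambda_x(W)\log(n/\delta)/n}$. For sufficiency in Theorem~\ref{thm:iff}, we instead insert a local average into Lemma~\ref{lem:bias}(iii) and use small balls as windows.

For necessity, we consider two norms in which only the directions $z-x$ and $z'-x$, respectively, are cheap. Inside a convex body, a fine staircase in these two directions joins $z$ to $z'$ and forces their labels to be compatible. We show that every other support has points $x,z,z'$ for which no such staircase exists. We then extend one function on $S$ in two conflicting ways.

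\section{Related Work}

Nonparametric rates under covariate shift have been obtained through transfer exponents and ball probabilities \citep{km,pmw}, and recently on unbounded supports \citep{zam,viel}. These analyses work in a given metric. So does that of \citet{fasf}, from which we take the vicinity \eqref{eq:vic} and the question of distant supports.

Two works are closest to ours. \citet{brc} run nearest neighbors after an unknown feature map, for well-separated classes and in the large-sample limit. They show that source data suffice when every map that fits the source is also valid on the target, and they give examples where two coordinate projections cannot be told apart. In our setting, a norm can fit the source and be useless on the target, and we do not identify a valid one. \citet{pb} extrapolate by Taylor's formula with estimated directional derivatives and prove consistency of the resulting bounds. The idea of extrapolating with derivatives learned on the source is thus already present there. They assume that each directional derivative attains its extremes on the source support, which we do not. The convexity criterion and the $R^2$ law are, to our knowledge, new.

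Inside the support, learning relevant directions is classical \citep{hjps,gl,twks}, and an unknown orientation is known to force a logarithmic loss in pointwise estimation \citep{serd}. Theorem~\ref{thm:minimax} shows that the loss becomes polynomial in the distance outside the support. Other routes to extrapolation rely on additive structure \citep{dm} or on analyticity \citep{dt,abw}.

Our model is a union of convex classes, one for each norm. \citet{cl} and \citet{jn} estimate linear functionals over finite unions by combining estimators for pairs of classes, and our estimator follows this scheme. Their risks are expressed through a modulus of continuity or a convex program. Kergin interpolation supplies the pairwise estimators in closed form, for all norms at once and with the sharp constant in the bias.

\section{Conclusion}

The vicinity of a target point need not be prescribed. For Lipschitz regression functions, a learner can use the best vicinity over all norms exactly when the source support is a convex body. Predicting at distance $R$ then costs a factor $R^2$ in sample size. Transfer between distant supports is therefore possible without target data, and the shape of the source decides whether it can be guaranteed.

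\paragraph{Limitations}
Our results concern translation-invariant metrics. The rate theorems use the source density, or an accurate estimate of it from unlabeled source data (Appendix~\ref{app:oracle}); Theorem~\ref{thm:iff} does not. We leave open the optimal rate for a rough unknown density and the logarithmic gap in Theorem~\ref{thm:minimax}. The lower bound uses a target with two atoms, so diffuse targets may allow faster rates. Our estimators search over exponentially many windows in $d^2$, and we report no experiments.

\appendix
\section{Missing Proofs}\label{app}

For two windows $W,W'$, we abbreviate their lever arms by $\ell,\ell'$ and their masses by $m,m'$.

\subsection{Proof of Lemma~\ref{lem:bias}}
The density $\varphi$ is $C^1$ with compact support. Hence the densities of $a(Z-x)$ and $a'(Z'-x)$ are continuously differentiable $L^1$-valued functions of $a,a'>0$, and so is their convolution. Therefore
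\begin{equation}\label{eq:flow}
\tfrac{d}{ds}w_s=u_s-u'_s\qquad(0<s<1).
\end{equation}
For smooth compactly supported $f$, we have $\ip f{u_s}=\E[\nabla f(Z_s)\cdot(x-Z)]$. Integration by parts in $\xi$ gives
\begin{equation}\label{eq:score}
\ip f{u_s}=\frac{\E[f(Z_s)\zeta]}{1-s},\qquad \zeta=d+\big(\xi-A^{-1}(x-z)\big)\cdot\nabla\log\varphi(\xi).
\end{equation}
This is an identity between finite signed measures, so it holds for all bounded measurable $f$. Since $|\nabla\varphi|^2/\varphi$ is bounded, $\E\zeta^2\le C\ell^2$. By \eqref{eq:score}, $u_s(y)=w_s(y)\E[\zeta\mid Z_s=y]/(1-s)$. Jensen's inequality, and the same argument for $W'$, yield
\begin{equation}\label{eq:fisher}
\int\frac{u_s^2}{w_s}\le\frac{C\ell^2}{(1-s)^2},\qquad\int\frac{(u'_s)^2}{w_s}\le\frac{C(\ell')^2}{s^2}.
\end{equation}

\paragraph{Part (i).}
The map $a\mapsto\E\eta(x+a(Z-x)+a'(Z'-x))$ is Lipschitz with constant $\E\rho(x-Z)$. Thus $|\ip\eta{u_s}|\le\E\rho(x-Z)$. Also $|\ip\eta{w_0}-\eta(x)|\le\E\rho(x-Z)$. Since $Z\in W$, (i) follows.

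\paragraph{Part (ii).}
Write $A^{-1}(x-x')=\lambda e$ with $|e|=1$ and $0\le\lambda\le\ell$. Then $\zeta=\zeta_1+\zeta_2$, where
\[
\zeta_1\varphi=-\lambda\,\partial_e\varphi,\qquad\zeta_2\varphi=\operatorname{div}\big((\xi-A^{-1}(x'-z))\varphi\big).
\]
We have $\E|\zeta_1|\le C\lambda$ and, as $x'\in W$, $\E|\zeta_2|\le C$. Condition on $\xi'$. The variable $\zeta_2$ has mean zero, and $\eta(Z_s)$ oscillates by at most $((1-s)\diam_\rho W)^\alpha$ as $\xi$ ranges over $B$. The function $\zeta_1\varphi$ integrates to zero on each chord of $B$ parallel to $e$. If $\lambda>0$, then $\eta(Z_s)$ oscillates on such a chord by at most $(2(1-s)\rho(x-x')/\lambda)^\alpha$. Hence \eqref{eq:score} gives
\begin{equation}\label{eq:holder}
|\ip\eta{u_s}|\le C(1-s)^{\alpha-1}\left(\ell^{1-\alpha}\rho(x-x')^\alpha+(\diam_\rho W)^\alpha\right).
\end{equation}
Integrating over $s$ and adding $|\ip\eta{w_0}-\eta(x)|\le\rho(x-x')^\alpha+(\diam_\rho W)^\alpha$ proves (ii).

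\paragraph{Symmetry and part (iii).}
By \eqref{eq:holder} and its analogue for $W'$, both $\ip\eta{u_s}$ and $\ip\eta{u'_s}$ are integrable on $(0,1)$. The map $s\mapsto\ip\eta{w_s}=\E\eta(Z_s)$ is continuous on $[0,1]$. So \eqref{eq:flow} gives, for $0\le\theta<1$,
\[
\int_\theta^1\ip\eta{u_s}\,ds=\ip\eta{w_1-w_\theta}+\int_\theta^1\ip\eta{u'_s}\,ds.
\]
Substituting into \eqref{eq:T} gives symmetry when $\theta=0$, and $T=\ip\eta{\psi_\theta}$ when $\theta>0$. By \eqref{eq:fisher} and the Cauchy--Schwarz inequality, $\int|u_s|\le C\ell/(1-s)$ and $\int|u'_s|\le C\ell'/s$. So the integrals defining $\psi_\theta$ converge in $L^1$, and the bound on $\int|\psi_{1/2}|$ holds. Finally, $w_s$, $u_s$ and $u'_s$ vanish outside $(1-s)W+sW'$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}
A convolution of two densities is bounded by the supremum of either. Since $(1-s)^{1-s}s^s\ge1/2$,
\[
w_s\le\min\left\{\frac{C}{(1-s)^d\vol(W)},\frac{C}{s^d\vol(W')}\right\}\le\frac{2^dC}{\vol(W)^{1-s}\vol(W')^s}.
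\]
On $(1-s)W+sW'$, log-concavity gives $p\ge(\inf_Wq)^{1-s}(\inf_{W'}q)^s$. Hence
\begin{equation}\label{eq:dom}
w_s\le Cp/\mu_s,\qquad\text{where }\mu_s=m^{1-s}(m')^s.
\end{equation}
The rest of the proof uses only \eqref{eq:fisher}, \eqref{eq:dom} and $\ell,\ell'\ge1$. They imply
\[
\|w_s\|_p\le\frac{C}{\sqrt{\mu_s}},\qquad\|u_s\|_p\le\frac{C\ell}{(1-s)\sqrt{\mu_s}},\qquad\|u'_s\|_p\le\frac{C\ell'}{s\sqrt{\mu_s}}.
\]
By symmetry, assume $m\le m'$. Put $\lambda=\frac12\log(m'/m)$ and $\theta=1-1/(2+\lambda)\ge1/2$. Then $\mu_s^{-1/2}=m^{-1/2}e^{-\lambda s}=(m')^{-1/2}e^{\lambda(1-s)}$, and
\[
\int_0^\theta\frac{e^{-\lambda s}}{1-s}\,ds\le\log2+e^{-\lambda/2}\log(1+\lambda/2)\le2,\qquad\int_\theta^1\frac{e^{\lambda(1-s)}}{s}\,ds\le3.
\]
Minkowski's inequality now gives $\|\psi_\theta\|_p\le4C(\ell/\sqrt m+\ell'/\sqrt{m'})$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
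We clip $\hat\eta$ to $[0,1]$, which cannot increase its error. For large $C$, \eqref{eq:oracle} is then trivial when $m(W)<1/n$.

\paragraph{A finite family of windows.}
A log-concave function with positive finite integral satisfies $q(y)\le Ce^{-c|y|}$ for all $y$ \citep[Lemma 2.2.1]{bgvv}. Let $W=z+AB$ have $m(W)\ge1/n$, and put $r=\max_{y\in W}|y|\ge\max\{|z|,\|A\|\}$. Then $1/n\le Cr^de^{-cr}$, so $r\le Cn$. Also $\det A\ge c/n$. Hence $|z|$, $\|A\|$ and $\|A^{-1}\|$ are at most $N=Cn^d$, where we take $C\ge1$.

Let $\W$ consist of the windows of positive mass whose center and matrix have entries in $(2dN)^{-1}\mathbb Z\cap[-2N,2N]$. Then $|\W|\le n^C$. Round $z$ and $A/2$ entrywise to obtain $\tilde z$ and a symmetric $\tilde A$ with $|\tilde z-z|\le1/(4N)$ and $\|\tilde A-A/2\|\le1/(4N)$. The matrix $\tilde A$ is positive definite, $A^{-1}\tilde A$ has singular values in $[1/4,3/4]$, and $|A^{-1}(\tilde z-z)|\le1/4$. Thus $\tilde W=\tilde z+\tilde AB$ satisfies
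\[
z\in\tilde W\subset W,\qquad m(\tilde W)\ge4^{-d}m(W),\qquad\ell_x(\tilde W)\le4\ell_x(W).
\]
In particular, $\tilde W\in\W$. Apply Lemma~\ref{lem:bias}(i) to $\tilde W$ if $\alpha=1$, and Lemma~\ref{lem:bias}(ii) with $x'=z$ otherwise. With $C_0$ in \eqref{eq:bias} equal to four times the constant of that lemma, we get
\begin{equation}\label{eq:round}
\sup_{W'}|T(\tilde W,W')-\eta(x)|\le b_x(W),\qquad\Lambda_x(\tilde W)\le4^{d+2}\Lambda_x(W).
\end{equation}

\paragraph{The estimator.}
We use the median of means \citep[see][]{lm}. Let $J=\lceil8\log(|\W|^2/\delta)\rceil$. If $\W$ is empty or $J>n$, set $\hat\eta=1/2$; then \eqref{eq:oracle} is again trivial. Otherwise form $J$ disjoint blocks of $\lfloor n/J\rfloor\ge n/(2J)$ observations. For each pair in $\W$, take $\theta$ from Lemma~\ref{lem:var}. Let $\hat T(W,W')$ be a median of the block averages of $Y_i\psi_\theta(X_i)/p(X_i)$.

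By Chebyshev's inequality, each block average is within $\|\psi_\theta\|_p\sqrt{8J/n}$ of $T(W,W')$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-J/8}$. A union bound over pairs shows that, with probability at least $1-\delta$, the hypothesis of Lemma~\ref{lem:maxmin} holds with
\[
\sigma(W)=C_1\sqrt{8J\Lambda_x(W)/n}.
\]
This event does not depend on $(\rho,\alpha)$. Define $\hat\eta(x)$ by \eqref{eq:est}. Lemma~\ref{lem:maxmin} with $W^*=\tilde W$, together with \eqref{eq:round} and $J\le C\log(n/\delta)$, gives \eqref{eq:oracle}.

If the indicator in \eqref{eq:risk} vanishes at $x$, then \eqref{eq:oracle} gives $|\hat\eta(x)-\eta(x)|<g(x)$. Hence $\hat h(x)=h^*(x)$ with probability at least $1-\delta$. Fubini's theorem and $2g\le1$ yield \eqref{eq:risk}. \qed

\paragraph{Estimated densities.}
Suppose $\hat p$ is independent of the labeled sample, $\hat p\ge p/2$, and $\int(p/\hat p-1)^2p\le(\log n)/n$. Replacing $p$ by $\hat p$ in the block averages shifts their mean by at most $\|\psi_\theta\|_p\sqrt{(\log n)/n}$, by the Cauchy--Schwarz inequality. The variance bound grows by a factor of at most four. So the theorem still holds after enlarging $\sigma$ and $C$ by constant factors.

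\subsection{Proof of Theorem~\ref{thm:iff}: Sufficiency}
\paragraph{The algorithm.}
Let $\hat S$ be the convex hull of $X_1,\dots,X_n$. Let $\hat r$ be the smallest radius such that $B(y,\hat r)$ contains at least $\sqrt n$ sample points, counted with multiplicity, for every $y\in\hat S$. Let $\tilde\eta(y)$ be the average label in that ball. Put $\hat\epsilon=\hat r+n^{-1/5}$, and let $\W$ be the family of balls of radius $\sqrt{\hat\epsilon}$ contained in $\hat S$. Define
\[
\hat T(W,W')=\ip{\tilde\eta}{\psi_{1/2}},\qquad\hat\eta(x)=\sup_{W\in\W}\inf_{W'\in\W}\hat T(W,W'),
\]
with $\hat\eta=1/2$ if $\W$ is empty. This is well defined because $\psi_{1/2}$ vanishes outside $\hat S$.

\paragraph{Consistency.}
Let $S$ be a convex body and let $(P,Q)$ be $(\rho,1)$-covered. Choose $L$ with $\rho\le L|\cdot|$. Almost surely $\hat S\subset S$. For each $\epsilon>0$, finitely many balls of radius $\epsilon$ and positive source mass cover $S$. By the law of large numbers, almost surely $\hat r\to0$ and $\hat S\to S$ in Hausdorff distance. Since $\hat S$ is convex, it eventually contains any given closed ball in the interior of $S$.

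Euclidean balls have VC dimension $d+1$, so they cut out at most $(n+1)^{d+1}$ subsets of the sample. Apply Hoeffding's inequality conditionally on the features. With probability at least $1-2(n+1)^{d+1}e^{-2n^{1/10}}$,
\[
\sup_{\hat S}|\tilde\eta-\eta|\le L\hat r+n^{-1/5}\le(L+1)\hat\epsilon.
\]
On this event, Lemma~\ref{lem:bias}(iii) gives $|\hat T-T|\le C_x(\hat\epsilon+\sqrt{\hat\epsilon})$ for all pairs in $\W$, where $C_x$ depends on $x$, $S$, $d$ and $L$. A constant $\sigma$ cancels in \eqref{eq:est}, so Lemma~\ref{lem:maxmin} applies to our estimator with $\sigma=C_x(\hat\epsilon+\sqrt{\hat\epsilon})$.

Fix $x$ with $g(x)>0$ and $\V_\rho(x)\cap S\ne\emptyset$. The set $\V_\rho(x)$ is open, and $S$ is the closure of its interior. So some ball $B(z,r)$ with $r>0$ lies in both $\V_\rho(x)$ and the interior of $S$. Eventually $B(z,\sqrt{\hat\epsilon})$ belongs to $\W$ and lies in $B(z,r)$. By Lemmas~\ref{lem:bias}(i) and~\ref{lem:maxmin}, with probability tending to one,
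\[
|\hat\eta(x)-\eta(x)|\le2\max_{y\in B(z,r)}\rho(x-y)+2C_x(\hat\epsilon+\sqrt{\hat\epsilon})<g(x).
\]
Dominated convergence over $x$ gives $\E[\mathcal E_Q(\hat h)]\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}: Necessity}\label{app:nec}
We begin with a geometric fact.
\begin{lemma}\label{lem:gap}
Let $S$ be compact and not convex. There are distinct $z,z'\in S$ and a nonzero vector $e$, not parallel to $z-z'$, such that the segments $(z,z')$, $(z,z'+2\epsilon e]$ and $(z',z+2\epsilon e]$ avoid $S$ for all small $\epsilon>0$.
\end{lemma}
\begin{proof}
Work in a two-dimensional plane whose intersection $S_0$ with $S$ is not convex, and let $K$ be the convex hull of $S_0$. Suppose first that some boundary point of $K$ is not in $S_0$. On a supporting line through that point, it lies in an open gap $(z,z')$ between two points of $S_0$. Take $e$ to be an outer normal of this line.

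Otherwise $\Omega=K\setminus S_0$ is nonempty, bounded and open in the plane. By compactness, it contains an open ellipse $U$ of maximal area. Choose affine coordinates $(s,t)$ in which $U$ is the unit disc. We claim that $\partial U\cap S_0$ is not contained in an antipodal pair. If it were, we could assume that it is contained in $\{(\pm1,0)\}$. For small $\epsilon>0$, the ellipse
\[
U_\epsilon=\{(1+\epsilon)s^2+(1-2\epsilon)t^2<1\}
\]
has larger area than $U$. Its points outside $U$ lie within $O(\epsilon)$ of $\partial U\cap\{s^2\le2t^2\}$, which is a compact subset of $\Omega$. So $U_\epsilon\subset\Omega$ for small $\epsilon$, a contradiction.

Take distinct, non-antipodal $z,z'\in\partial U\cap S_0$, and let $e=-(z+z')/2$. This vector is nonzero and orthogonal to $z-z'$. Since $z\cdot e=z'\cdot e=-|e|^2$, both $z+2\epsilon e$ and $z'+2\epsilon e$ lie in $U$ for $0<\epsilon<1$. All three segments therefore lie in $U$.
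\end{proof}

\paragraph{Two norms.}
Let $z,z'\in S$ and $x\in\R^d$ be non-collinear; we choose them below. Write each vector as $v=a(v)(z-x)+a'(v)(z'-x)+v^\perp$, with $v^\perp$ orthogonal to $z-x$ and $z'-x$. For $M\ge1$, define the norms
\[
\rho_M(v)=|a(v)|+M|a'(v)|+M|v^\perp|,\qquad\rho'_M(v)=M|a(v)|+|a'(v)|+M|v^\perp|.
\]
For $y,y'\in S$, let $D_M(y,y')$ be the infimum of $\sum_{i=1}^N\min\{\rho_M,\rho'_M\}(y_i-y_{i-1})^\alpha$ over finite chains $y=y_0,\dots,y_N=y'$ in $S$. Define the cheapest loop through $x$ by
\[
\Gamma_M=\inf_{y,y'\in S}\left\{\rho_M(y-x)^\alpha+D_M(y,y')+\rho'_M(y'-x)^\alpha\right\}.
\]

\paragraph{If $\Gamma_M>4$, then (a) fails.}
For $y\in S$, let
\[
f(y)=\inf_{y'\in S}\{D_M(y,y')+\rho'_M(y'-x)^\alpha\}-\Gamma_M/2.
\]
This function is $1$-Lipschitz for $D_M$, so it is $\alpha$-H\"older on $S$ in both norms. It also satisfies
\[
\Gamma_M/2-\rho_M(y-x)^\alpha\le f(y)\le\rho'_M(y-x)^\alpha-\Gamma_M/2.
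\]
Consider the extensions of \citet{mcshane},
\[
f_+(v)=\inf_{y\in S}\{f(y)+\rho_M(v-y)^\alpha\},\qquad f_-(v)=\sup_{y\in S}\{f(y)-\rho'_M(v-y)^\alpha\}.
\]
Both equal $f$ on $S$, and they are $\alpha$-H\"older on $\R^d$ for $\rho_M$ and $\rho'_M$, respectively. Moreover, $f_+(x)\ge\Gamma_M/2>2$ and $f_-(x)\le-\Gamma_M/2<-2$.

Let $\eta_\pm$ be $1/2+f_\pm/6$ clipped to $[0,1]$, and let $Q_X$ be the point mass at $x$. Both margins at $x$ exceed $1/3$, and $\rho_M(z-x)=\rho'_M(z'-x)=1$. So the two instances are covered for the norms $6^{-1/\alpha}\rho_M$ and $6^{-1/\alpha}\rho'_M$, through $z$ and $z'$ respectively. They share $P$ and $Q_X$ and have opposite Bayes labels at $x$. For every algorithm and every $n$, their expected excess errors sum to at least $2/3$.

\paragraph{Choosing the points.}
Assume that (b) fails. In each of three exhaustive cases, we choose $x,z,z'$ and derive a contradiction from the hypothesis that $\Gamma_M\le4$ for all $M$. Under this hypothesis, each $M$ has a loop $x,y_0,\dots,y_N,x$ of cost at most $4+1/M$. As $M\to\infty$, the costs of its first and last steps force:
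\begin{quote}
$(\star)$ Every limit point of $y_0$ lies in $S$ on the line $xz$, and every limit point of $y_N$ lies in $S$ on the line $xz'$.
\end{quote}

\emph{Case 1: $S$ lies in a hyperplane $H$.} Take $x\notin H$ and any distinct $z,z'\in S$. Neither $z-x$ nor $z'-x$ is parallel to $H$. So there is $c>0$ such that $\min\{\rho_M,\rho'_M\}(v)\ge cM|v|$ for all $v$ parallel to $H$. By subadditivity of $t\mapsto t^\alpha$, the loop costs at least $(cM|y_0-y_N|)^\alpha$. But $(\star)$ gives $y_0\to z$ and $y_N\to z'$, so this cost is unbounded.

\emph{Case 2: $\alpha<1$.} Take two distinct points of $S$, and take $x$ off their line at distance at least $4\diam S$ from $S$. On the lines joining $x$ to these two points, let $z$ and $z'$ be the points of $S$ nearest to $x$. By $(\star)$, the first and last steps each cost at least $1-o(1)$. Also by $(\star)$, the sum of $|a(v)|+|a'(v)|$ over the inner steps $v=y_i-y_{i-1}$ is at least $2-o(1)$.

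Each inner step has length at most $\diam S$ and cost at most $5$. It is therefore within $O(1/M)$ of a multiple of $z-x$ or $z'-x$, and $|a(v)|+|a'(v)|\le1/4+O(1/M)\le1/2$ for large $M$. Its cost is at least
\[
(|a(v)|+|a'(v)|)^\alpha\ge2^{1-\alpha}(|a(v)|+|a'(v)|).
\]
The loop thus costs at least $2+2^{2-\alpha}-o(1)$, and $2+2^{2-\alpha}>4$.

\emph{Case 3: $\alpha=1$ and $S$ is not convex.} Take $z,z',e$ from Lemma~\ref{lem:gap}, and let $x=(z+z')/2+\epsilon e$. Give each point $y$ the coordinates $a=a(y-x)$ and $a'=a'(y-x)$. Since $2x-z=z'+2\epsilon e$, the point $z$ is the only point of $S$ on the line $xz$ with $|a|\le1$. Likewise, $z'$ is the only point of $S$ on the line $xz'$ with $|a'|\le1$.

Let $F$ be the parallelogram $x+[0,1](z-x)+[0,1](z'-x)$. Its point with coordinates $(a,a')$ is
\[
\frac{z+z'}2+(a-a')\frac{z-z'}2+(1-a-a')\epsilon e.
\]
Compact parts of $(z,z')$ have positive distance from $S$. We can therefore fix $\epsilon$ so small that $|a-a'|>3/4$ on $S\cap F$. Then $S\cap F$ lies in the two corners $\{a>3/4,\ a'<1/4\}$ and $\{a<1/4,\ a'>3/4\}$.

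Let $\omega$ and $\omega'$ be the lengths of the ranges of $a$ and $a'$ along the loop. Both ranges contain $0$. Each step costs at least the sum of the absolute changes in $a$ and $a'$, and the loop is closed. Together with $(\star)$, this gives
\begin{equation}\label{eq:loop}
\text{cost}\ge2\omega+2\omega',\qquad\omega\ge|a(y_0-x)|\ge1-o(1),\qquad\omega'\ge|a'(y_N-x)|\ge1-o(1).
\end{equation}
Since the cost is at most $4+1/M$, we get $\omega,\omega'\to1$. By $(\star)$ and the uniqueness of $z$ and $z'$ noted above, $y_0\to z$ and $y_N\to z'$. Hence both coordinates of every $y_i$ lie in $[-o(1),1+o(1)]$. Also $|(y_i-x)^\perp|\le5/M$.

By compactness, every $y_i$ is within $o(1)$ of $S\cap F$, uniformly in $i$. The chain starts near one corner and ends near the other. Some step must therefore change both coordinates by at least $1/2-o(1)$. That step costs at least $M(1/2-o(1))$, a contradiction. \qed

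\paragraph{Sharpness of the factor $2$.}
Let $\alpha=1$, and let $S$ be any compact set with at least two points. Choose $x,z,z'$ as in Case 2. Then \eqref{eq:loop} holds for all loops of bounded cost, so $\sup_M\Gamma_M\ge4$. If the factor $2$ in \eqref{eq:vic} is replaced by $c_*<2$, choose $M$ with $\Gamma_M>2c_*$. The margins of $\eta_\pm$ at $x$ then exceed $c_*/6$, so both instances are covered and (a) fails.

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Upper bound.}
Take $q=(\inf_Sp)\mathbf 1_S$. Let $\Pi$ be the orthogonal projection whose kernel is the null space of $\rho$. Its rank is at most $k$, and $\rho(v)=\rho(\Pi v)\le|\Pi v|$. Fix a target point $x$ with $g=g(x)>0$, and let $z\in B$ attain the minimum in the definition of $\mathcal C(k,R)$. For a constant $\epsilon\in(0,1)$, set
\[
t=(\epsilon g)^{1/\alpha},\qquad v=\frac{\epsilon^{1/\alpha}(x-z)}{2R},\qquad A=\tfrac12\left(t^2\Pi+(I-\Pi)+vv^\top\right)^{1/2}.
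\]
Then $t\le1$, $|v|\le1$ and $\rho(v)\le t$. Comparing support functions shows that $2AB\subset(t\Pi+I-\Pi)B+[-v,v]$. Hence $W=z+AB$ lies in $S$, and $\rho(y-z)\le t$ for all $y\in W$.

We have $\det A\ge2^{-d}t^k$. Also $A^2\succeq vv^\top/4$, so $|A^{-1}v|\le2$. Thus
\[
\ell_x(W)\le5R\epsilon^{-1/\alpha},\qquad\Lambda_x(W)\le C_\epsilon R^2g^{-k/\alpha}.
\]
If $\alpha=1$, then $b_x(W)\le(\kappa+2\epsilon)g$, and we take $\epsilon=(1-\kappa)/4$. If $\alpha<1$, then
\[
b_x(W)\le\frac{C_0}\alpha\left((5\epsilon^{-1/\alpha})^{1-\alpha}\kappa+2\epsilon\right)g\le g/2,
\]
after choosing first $\epsilon$ and then $\kappa_0$ small. In both cases, $\Delta_\nu(x)\le CR^2g(x)^{-k/\alpha}$ for a constant $\nu<1$.

The integrand in \eqref{eq:risk} therefore vanishes unless $0<g(x)\le\tau$, where $\tau=C(R^2\log n/n)^{\alpha/(2\alpha+k)}$. The noise condition bounds the expected excess error by $n^{-(1+\beta)}+2C_\beta\tau^{1+\beta}$. As the excess error is at most one, the upper bound follows.

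\paragraph{Lower bound.}
We tilt the invariant direction by a small angle. Let $e_j$ denote the coordinate vectors. On $\R^k$, set $G(u)=(1-|u-e_1|)_+-(1-|u+e_1|)_+$. This function is $1$-Lipschitz, is bounded by one in absolute value, vanishes for $|u|\ge2$, and has $G(\pm e_1)=\pm1$. For $0<t\le1/6$, define
\[
L_\pm y=\left(y_1\pm\frac{ty_d}{R},\,y_2,\dots,y_k\right),\qquad\eta_\pm(y)=\frac12+\frac{t^\alpha}4G\left(\frac{L_\pm y}t\right),\qquad\rho_\pm(v)=\frac{|L_\pm v|}2.
\]
Then $\rho_\pm\le|\cdot|$, and the null space of $\rho_\pm$ has dimension $d-k$. Moreover,
\[
|\eta_\pm(y)-\eta_\pm(y')|\le\frac{t^\alpha}2\min\left\{1,\frac{\rho_\pm(y-y')}t\right\}\le\rho_\pm(y-y')^\alpha.
\]

Let $Q_X$ put mass $\pi=1\wedge C_\beta(t^\alpha/4)^\beta$ on $x_0=Re_d$ and the remaining mass on $x_1=(R-1)e_d+e_1/2$. Both points have norm at most $R$. We have $L_\pm x_0=\pm te_1$, while $L_\pm x_1\in[1/3,2/3]\,e_1$. Hence both points are at $\rho_\pm$-distance zero from $B$. Also $\eta_\pm(x_0)=1/2\pm t^\alpha/4$ and $\eta_\pm(x_1)=1/2$. The noise condition holds by the choice of $\pi$, so both instances belong to $\mathcal C(k,R)$.

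On $S$, we have $|\eta_+-\eta_-|\le t^\alpha/R$, and the difference vanishes unless $|(y_1,\dots,y_k)|\le4t$. That region has source mass at most $Ct^k$. Since $\eta_\pm\in[1/4,3/4]$, the Kullback--Leibler divergence between the two laws of the sample is at most $Cnt^{2\alpha+k}/R^2$. This is at most $1/2$ for $t=c\,((R^2/n)\wedge1)^{1/(2\alpha+k)}$ with small $c$.

By Pinsker's inequality, the total variation distance is at most $1/2$. Every algorithm thus mislabels $x_0$ with probability at least $1/4$ in one of the two instances. Its expected excess error there is at least $\pi t^\alpha/8\ge ct^{\alpha(1+\beta)}$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
We repeat the construction with Gaussian windows $W=(z,\Sigma)$, where $0\prec\Sigma\prec I$. Let $w_{a,a'}$ be the density of
\[
N\big(x+a(z-x)+a'(z'-x),\ a\Sigma+a'\Sigma'\big).
\]
Define $w_s$, $u_s$, $u'_s$, $T$ and $\psi_\theta$ as before. Thus $w_s$ has mean $z_s=(1-s)z+sz'$ and covariance $\Sigma_s=(1-s)\Sigma+s\Sigma'$.

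\paragraph{Bias.}
Realize $w_{a,a'}$ as the law of $a(z-x)+\sqrt a\,\Sigma^{1/2}\xi$ plus an independent term not involving $a$, where $\xi\sim N(0,I)$. Difference quotients in $a$ give
\[
|\ip\eta{u_s}|\le|\Pi(x-z)|+\frac{\sqrt{\tr(\Pi\Sigma)}}{2\sqrt{1-s}}.
\]
This is integrable in $s$. Symmetry of $T$ and the identity $T=\ip\eta{\psi_\theta}$ follow from \eqref{eq:flow} as before. Adding the bound $|\ip\eta{w_0}-\eta(x)|\le|\Pi(x-z)|+\sqrt{\tr(\Pi\Sigma)}$, we obtain
\begin{equation}\label{eq:gbias}
|T(W,W')-\eta(x)|\le2|\Pi(x-z)|+2\sqrt{\tr(\Pi\Sigma)}.
\end{equation}

\paragraph{Variance.}
Redefine $\ell_x(W)^2=d+(x-z)^\top\Sigma^{-1}(x-z)$ and $m(W)=\inf_yp(y)/w_0(y)$. Minimizing a quadratic gives
\[
\log m(W)=\tfrac12\log\det\Sigma-\tfrac12z^\top(I-\Sigma)^{-1}z,
\]
which is jointly concave in $(z,\Sigma)$. Hence \eqref{eq:dom} holds with $C=1$. The Gaussian Fisher information formula and $\Sigma_s\succeq(1-s)\Sigma$ give
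\[
\int\frac{u_s^2}{w_s}=(x-z)^\top\Sigma_s^{-1}(x-z)+\tfrac12\tr\big((\Sigma_s^{-1}\Sigma)^2\big)\le\frac{\ell^2}{(1-s)^2}.
\]
The same argument applies to $u'_s$, so \eqref{eq:fisher} holds with $C=1$. Lemma~\ref{lem:var} therefore holds with $C_1=4$ in every dimension.

\paragraph{Rest of the proof.}
Let $\W$ consist of the Gaussian windows with entries in $(dn)^{-2}\mathbb Z\cap[-n,n]$. Use the estimator of Appendix~\ref{app:oracle} with $\delta=n^{-(1+\beta)}$, so that $J\le Cd^2\log(nd)$. Put
\[
t=\left(\frac{d^2(R^2+d)\log(nd)}n\right)^{1/(2+k)}\ge\frac1n.
\]
The claim is trivial unless $t$ is below a small constant. We may therefore assume $t\le1/2$, $J\le n$ and $n\ge r_0+1$.

Let $W=(z,\Sigma)$ be the entrywise rounding of $\Pi x$ and $\Sigma_0=t^2\Pi+(1-1/d)(I-\Pi)$. Then $|z-\Pi x|\le1/(dn^2)$ and $\|\Sigma-\Sigma_0\|\le1/(2dn^2)$. Since $\Sigma_0\succeq n^{-2}I$ and $I-\Sigma_0\succeq I/d$,
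\[
\left(1-\tfrac1{2d}\right)\Sigma_0\preceq\Sigma\preceq2\Sigma_0,\qquad I-\Sigma\succeq\tfrac12(I-\Sigma_0).
\]
It follows that $W\in\W$, $\det\Sigma\ge t^{2k}/8$ and $z^\top(I-\Sigma)^{-1}z\le6r_0^2+4$. Thus $m(W)\ge ct^k$. We also have $\ell_x(W)^2\le C(R^2+d)$, $|\Pi(x-z)|\le t$ and $\tr(\Pi\Sigma)\le2kt^2$.

By Lemma~\ref{lem:maxmin} and \eqref{eq:gbias}, with probability at least $1-\delta$,
\[
|\hat\eta(x)-\eta(x)|\le Ct+C\sqrt{\frac{d^2(R^2+d)\log(nd)}{nt^k}}\le C't.
\]
The noise condition now gives $\E[\mathcal E_Q(\hat h)]\le\delta+2C_\beta(C't)^{1+\beta}$, and $\delta\le t^{1+\beta}$. \qed

\end{document}
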